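# Linear Stability Characterizes Integral Input-to-State Stability for Saturated Low-Pass Delay Loops with Non-Resonant Poles and Separated Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether input saturation reduces the range of gains and delays for which a feedback loop is globally stable. We consider loops with a constant delay and strictly decreasing gain. Their poles are stable and non-resonant, apart from at most two integrators, and their left half-plane zeros are real and separated by poles. Such a saturated loop is integral input-to-state stable (iISS) if and only if its linearization is exponentially stable. The same test covers every gradient nonlinearity that has slope between zero and one and vanishes only at the origin, which proves the Kalman conjecture in this setting. The class includes PI control of non-resonant all-pole plants of any order, and PD control of a mass with or without drag. A PID example shows that the separation of zeros cannot be dropped. Finally, we obtain the exact iISS delay margin of a saturated quadcopter model with fixed gains.

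## 1 Introduction

Remotely controlled systems are subject to both delay and actuator saturation. If the plant contains an integrator, a bounded disturbance can overpower the actuator, so input-to-state stability fails. The appropriate robustness notion is then integral input-to-state stability (iISS) [2, 3].

Wang, Li and Ren [1] illustrate their study of hybrid systems with memory by a quadcopter under saturated, delayed PD feedback, which they describe as iISS. Their simulations support this, but their Lyapunov–Krasovskii estimate does not decide it, because the coefficient of the squared state in that estimate is positive. This leads to a question: *for exactly which gains and delays is such a loop iISS?* Stability of the linearization is necessary. The issue is whether saturation imposes any further restriction.

Existing global results give sufficient conditions, through nested saturations [4], parametrized linear feedback for the double integrator [5], or low-gain integral control [6]. The assertion that a linear test suffices is a form of the Kalman conjecture [7]. Without delay, the conjecture holds up to order three and fails from order four [8, 9]. With delay, a third-order counterexample is given in [10].

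Positive results in arbitrary order have been obtained from the curvature of the Nyquist plot and the off-axis circle criterion [11, 12]. The closest one, and the most general we know for delay loops, is due to Zhang, Tugal, Carrasco and Heath [13]. It allows non-resonant poles, a delay and one integrator, but no zeros. PI and PD controllers do introduce a zero, and the loop may contain two integrators. In the latter case the off-axis circle criterion fails at every gain, because the Nyquist plot goes to infinity in the direction of the negative real axis.

Our contributions are as follows. First, we prove that linear stability is equivalent to iISS under Assumption 1 below. This assumption contains the transfer functions of [13]. It also admits a second integrator, any number of real left half-plane zeros separated by poles, and right half-plane zeros, provided the gain decreases. Second, we show that the conclusion can fail when two zeros are not separated, even though all poles and zeros are real and the gain decreases. Third, we compute the exact delay margin of each mode of the quadcopter in [1]. With positive drag and no state reset, the smallest of these margins is also exact under sufficiently slow switching.

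The multiplier we use, $s/(1+\kappa s)$, is classical [14, 15]. The new step is to prove that it works up to the linear stability boundary. For this we write its frequency-domain condition, on the one interval that matters, as a concave function divided by a convex one.

Section 2 describes the systems and stability notions. Section 3 states and proves the main results. Section 4 treats the quadcopter, and Section 5 concludes.

## 2 Preliminaries

The Euclidean norm is $|\cdot|$, the norm of $L^k(0,\infty)$ is $\|\cdot\|_k$, and the supremum norm on $C([-r,0])$ is $\|\cdot\|$. We write $x_t(s)=x(t+s)$ for $s\in[-r,0]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Empty products equal one. The letter $c$ denotes positive constants, which may change from line to line but do not depend on time, the initial state or the input.

### 2.1 Saturated Loops with Delay

For a constant delay $r\ge0$, consider

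$$
\dot x(t)=Ax(t)-B\sigma(Cx(t-r))+u(t),\qquad x_0=\varphi\in C([-r,0]). \tag{1}
$$

The input $u$ is measurable and locally essentially bounded. The linear part consists of $p\ge1$ identical scalar channels, so that $(A,B,C)=(A_0\otimes I_p,\,B_0\otimes I_p,\,C_0\otimes I_p)$. The loop transfer function of one channel is

$$G(s)=e^{-rs}C_0(sI-A_0)^{-1}B_0 .$$

**Assumption 1.** There are an integer $l\ge0$ and real polynomials $N,E$ such that

$$
G(s)=e^{-rs}\,\frac{N(s)\prod_{j=1}^{l}(s+z_j)}{E(s)\prod_{j=1}^{l-1}(s+a_j)},
$$

where the denominator is $\det(sI-A_0)$ and the following conditions hold.

1. $0<z_1<a_1<z_2<\dots<a_{l-1}<z_l$. Moreover, $N(0)>0$ and all zeros of $N$ have positive real part.
2. $E(s)=s^\nu E_0(s)$ with $\nu\in\{0,1,2\}$ and $E_0$ Hurwitz. As a polynomial in $\omega^2$, $|E(i\omega)|^2$ has nonnegative coefficients.
3. $\frac{d}{d\omega}|G(i\omega)|<0$ for all $\omega>0$.

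**Remark 2.1.** The coefficient condition in item 2 is what we mean by *non-resonant*. It holds whenever all complex poles have damping ratio at least $1/\sqrt2$. Item 3 follows from items 1 and 2 if $N$ is constant and either $l=0$ or $E$ has a zero in $[-z_1,0]$: pair each zero of $G$ with a pole that is at least as close to the origin.

In particular, Assumption 1 covers every controller $k_p+k_i/s$ with $k_p\ge0$ and $k_i>0$, without anti-windup, acting on a delayed non-resonant all-pole plant with positive gain. The plant may be stable or contain one integrator.

Let $\mathcal S$ be the set of 1-Lipschitz maps $\sigma=\nabla\Phi$, where $\Phi:\mathbb R^p\to\mathbb R$ is convex and $\Phi(y)>\Phi(0)=0$ for $y\neq0$. For $p=1$, these are the functions with slope in $[0,1]$ and $y\sigma(y)>0$ for $y\ne0$. The set $\mathcal S$ contains the projection onto any closed convex neighborhood of the origin, in particular the componentwise saturation $\operatorname{sat}$ at any level $u_{\max}>0$.

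For $\sigma\in\mathcal S$, the function $\Phi$ is radially unbounded and $\sigma$ vanishes only at $0$. By [16, Theorem 2.1.5],

$$
|\sigma(y)|^2\le2\Phi(y),\qquad |\sigma(y)-\sigma(y')|^2\le(\sigma(y)-\sigma(y'))^\top(y-y'). \tag{2}
$$

The *phase lag* $\theta$ is the continuous function on $(0,\infty)$ defined by $G(i\omega)=|G(i\omega)|e^{-i\theta(\omega)}$ and $\theta(0^+)=\nu\pi/2$.

### 2.2 Stability Notions

**Definition 2.** System (1) is *iISS* if there are $\beta\in\mathcal{KL}$ and $\gamma,\rho\in\mathcal K_\infty$ such that every solution satisfies

$$
\|x_t\|\le\max\Big\{\beta(\|\varphi\|,t),\ \gamma\Big(\int_0^t\rho(|u(\tau)|)\,d\tau\Big)\Big\},\qquad t\ge0. \tag{3}
$$

It is *iISS with linear gain* if $\gamma$ and $\rho$ can be taken linear. It is *0-GAS* if (3) holds for $u=0$.

The definition in [1] has no outer function $\gamma$. An estimate with linear gain has that stronger form.

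## 3 Main Results

**Theorem 3.** *Under Assumption 1, the following statements are equivalent.*

I. *The linear system $\dot x(t)=Ax(t)-BCx(t-r)$ is exponentially stable.*

II. *There is $\omega_0>0$ with $|G(i\omega_0)|<1$ and $\theta(\omega_0)<\pi$.*

III. *There are $\kappa>0$ and $\lambda\in(0,1)$ such that*

$$
\frac{\operatorname{Im}G(i\omega)}{\omega}-\kappa\operatorname{Re}G(i\omega)\le\kappa\lambda\qquad\text{for all }\omega>0. \tag{4}
$$

IV. *System (1) is iISS for every $\sigma\in\mathcal S$.*

V. *System (1) with $\sigma=\operatorname{sat}$ is iISS.*

VI. *System (1) with $\sigma=\operatorname{sat}$ is 0-GAS.*

*When they hold, one can take $\rho(s)=s$ in (3). For $\sigma=\operatorname{sat}$, one can also take $\gamma(s)=c(s+s^2)$, and $\gamma(s)=cs$ if $\nu\le1$.*

*Proof.* The implications IV ⇒ V ⇒ VI are immediate. Under VI, small zero-input solutions never saturate and tend to zero. By scaling, all solutions of the linear system tend to zero, which for a linear autonomous retarded equation gives I. The implications II ⇒ III and III ⇒ IV, with the stated gains, are proved in Sections 3.1 and 3.2.

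It remains to prove I ⇒ II, which is the Nyquist argument. If $|G(i0^+)|\le1$, then $\nu=0$ and any small $\omega_0$ works. Otherwise, let $\omega_g$ be the unique frequency with $|G(i\omega_g)|=1$.

By I, the function $1+G$ has no zero in $\{\operatorname{Re}s\ge0\}\setminus\{0\}$. It therefore has a continuous argument $\psi$ there, which vanishes at infinity and on the positive real axis. On $i[\omega_g,\infty)$ we have $|G|\le1$, so $\psi$ is the principal value $\operatorname{Arg}(1+G)$.

Now go from a small $\varepsilon>0$ along a quarter circle to $i\varepsilon$, and then up to $i\omega_g$. On this path $|G|\ge1$, so $\psi=\arg G+\operatorname{Arg}(1+1/G)$, where $\arg G=-\theta$ on the imaginary axis. At $i\omega_g$ we have $1/G=\overline G$. Comparing the two expressions for $\psi$ gives

$$
\theta(\omega_g)=-2\operatorname{Arg}(1+G(i\omega_g))<\pi. \tag{5}
$$

Any $\omega_0$ slightly larger than $\omega_g$ satisfies II. ∎

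The next loop meets every requirement of Assumption 1 except that no pole separates its two zeros.

**Theorem 4.** *Let $p=1$, $u_{\max}=1$ and $0<k\le1/40$. Consider (1) with a minimal realization of*

$$
G(s)=\frac{k(1+3s)^2e^{-2s}}{s^2(1+4s)}. \tag{6}
$$

*For every $\chi\in(0,1]$, the zero-input system with $\sigma(y)=\chi y$ is exponentially stable. With $\sigma=\operatorname{sat}$, it has an unbounded zero-input solution.*

The proof is given in Section 3.3.

### 3.1 Proof of II ⇒ III

We first note that $\theta(\omega)>0$ for all $\omega>0$. Indeed, $G$ is the product of the all-pass factor $e^{-rs}N(s)/N(-s)$, whose lag is nonnegative, and a minimum-phase rational function. By Bode's gain–phase formula, the lag of the latter is

$$
-\frac1\pi\int_0^\infty\frac{d\log|G(i\xi)|}{d\xi}\,\log\left|\frac{\xi+\omega}{\xi-\omega}\right|d\xi>0 .
$$

For $\kappa\ge0$, put $\eta=\omega^2$, $\vartheta(\omega)=\theta(\omega)+\arctan\kappa\omega$, and

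$$
P(s)=(1+\kappa s)\,e^{rs}N(-s)E(s)\prod_{j=1}^{l-1}(s+a_j)\prod_{j=1}^{l}(z_j-s).
$$

The argument of $P(i\omega)$ is $\vartheta(\omega)$. The formula

$$Z(-s^2)=\frac{P(s)-P(-s)}{2s}$$

defines an entire function $Z$ of order at most $1/2$, and $Z(\eta)=|P(i\omega)|\sin\vartheta(\omega)/\omega$.

Denote the left side of (4) by $h(\eta)$. Since $h=\operatorname{Im}[(1-i\kappa\omega)G(i\omega)]/\omega$, we have

$$
h(\eta)=-|G(i\omega)|\sqrt{\kappa^2+1/\eta}\;\sin\vartheta(\omega)
=\frac{-Z(\eta)}{|E(i\omega)|^2\prod_{j=1}^{l-1}(\eta+a_j^2)}. \tag{7}
$$

We locate the zeros of $Z$ by a count of Hermite–Biehler type. If $l\ge1$, set $a_0=0$ and $a_l=\infty$.

**Lemma 5.** *Let $\kappa\ge0$ and suppose that $Z\not\equiv0$.*

1. *There are $b\neq0$, an integer $n_0\ge0$, numbers $\xi_j\in[a_{j-1}^2,a_j^2]$ and numbers $\eta_i>0$ with $\sum_i1/\eta_i<\infty$ such that*
$$Z(\eta)=b\,\eta^{n_0}\prod_{j=1}^l(\eta+\xi_j)\prod_i(1-\eta/\eta_i).$$
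*The factor $\eta+\xi_l$ is omitted if $\xi_l=\infty$.*
2. *For each integer $j\ge1$, the equation $\vartheta(\omega)=j\pi$ has at most one solution $\omega>0$, and $\vartheta'>0$ there.*
3. *If $\vartheta(\omega_0)<\pi$ for some $\omega_0>0$, then $Z$ has at most a simple zero at $0$.*

*Proof.* For a large integer $M$, form a polynomial $P_M$ from $P$ by the replacements

$$s^\nu\mapsto(s+1/M)^\nu,\qquad e^{rs}\mapsto\big(1+(r+1/M)s/M\big)^M .$$

Choose the parity of $M$ so that $P_M$ has odd degree $2d+1$. The corresponding polynomial $Z_M$ has degree $d$. Let $\vartheta_M$ be the continuous argument of $P_M(i\omega)$ with $\vartheta_M(0)=0$. Then $Z_M\to Z$ locally uniformly on $\mathbb C$, and $\vartheta_M\to\vartheta$ locally uniformly on $(0,\infty)$.

We have $P_M(0)>0$ and, for large $M$,

$$Z_M(0)=P_M'(0)=P_M(0)\big(\nu M+1/M+\vartheta'(0^+)\big)>0 .$$

For $\nu=0$, this uses $\vartheta'(0^+)\ge0$, which follows from $\vartheta>0=\vartheta(0^+)$.

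For $1\le j<l$ we have $P_M(-a_j)=0$. Hence $Z_M(-a_j^2)$ has the sign of $P_M(a_j)$, which is $(-1)^j$ by the separation condition. Near $-\infty$, the sign of $Z_M$ is that of the leading coefficient of $P_M$, namely $(-1)^l$. Thus $Z_M$ has a zero in each of the $l$ intervals $(-a_j^2,-a_{j-1}^2)$.

The polynomial $P_M$ has $l$ zeros in the open right half-plane and all others in the open left half-plane. Therefore $\vartheta_M(\infty)=(d-l)\pi+\pi/2$. So $\vartheta_M$ attains each of the levels $\pi,2\pi,\dots,(d-l)\pi$, which gives $d-l$ positive zeros of $Z_M$.

We have found $d$ distinct zeros, so there are no others and all are simple. In particular, $\vartheta_M$ attains each of these levels exactly once, passing from below to above.

Pass to a subsequence along which the negative zeros converge to limits $-\xi_j\in[-\infty,0]$. By Hurwitz's theorem, the zeros of $Z$, counted with multiplicity, are the finite limits of zeros of $Z_M$. Hadamard's factorization for order less than one now gives item 1.

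If $\vartheta(\omega)=j\pi$, then for large $M$ every zero of $Z_M$ near $\omega^2$ belongs to the level $j\pi$. There is only one such zero. Hence $\omega$ is unique and $\omega^2$ is a simple zero of $Z$, so $\vartheta'(\omega)\ne0$. Passing to the limit also gives $\vartheta\le j\pi$ to the left of $\omega$. This proves item 2.

If $\vartheta(\omega_0)<\pi$, then all positive zeros of $Z_M$ exceed $\omega_0^2$ for large $M$. At most one negative zero can tend to $0$. This proves item 3. ∎

Now assume II. Since $0<\theta(\omega_0)<\pi$, Lemma 5 applies with $\kappa=0$. We distinguish two cases.

**Case 1: $\theta(\omega_c)=\pi$ for some $\omega_c>0$.** By Lemma 5, $\omega_c$ is unique, $\theta'(\omega_c)>0$, and $\omega_c>\omega_0$. Set

$$
\lambda=|G(i\omega_c)|<1,\qquad
\kappa=\frac{\theta'(\omega_c)}{-\omega_c\,\frac{d}{d\omega}\log|G(i\omega)|\big|_{\omega=\omega_c}}>0 .
$$

With $\eta_c=\omega_c^2$, the formula $h=-|G|(\sin\theta/\omega+\kappa\cos\theta)$ gives

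$$
h(\eta_c)=\kappa\lambda,\qquad h'(\eta_c)=0. \tag{8}
$$

We show that this critical point is a global maximum.

By (7) and (8), Lemma 5 also applies with this $\kappa$. By its item 2, the set $J=\{\eta>0:\pi<\vartheta(\sqrt\eta)<2\pi\}$ is an interval. It contains $\eta_c$, and $h>0$ on it. By (7) and item 1 of the lemma, $h=U/L$ on $J$, where

$$
U(\eta)=\frac{\prod_{j=1}^{l}(\eta+\xi_j)}{\prod_{j=1}^{l-1}(\eta+a_j^2)},\qquad
L(\eta)=\frac{|E(i\sqrt\eta)|^2}{|b|\,\eta^{n_0}\prod_i|1-\eta/\eta_i|}.
$$

*The function $U$ is concave on $(0,\infty)$.* This is clear for $l=0$. If $l\ge1$ and each $\xi_j$ is interior to its interval, partial fractions give

$$U(\eta)=\eta+\text{const}-\sum_{j=1}^{l-1}\frac{b_j}{\eta+a_j^2}.$$

Each $b_j$ is positive, because at $\eta=-a_j^2$ exactly $j$ numerator factors and $j-1$ of the other denominator factors are negative. The remaining cases follow by taking limits, after dividing by $\xi_l$ if $\xi_l\to\infty$.

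*The function $L$ is convex on $J$.* Each $\eta_i$ lies to the right or to the left of $J$. On $J$ we have, respectively,

$$
\frac1{|1-\eta/\eta_i|}=\sum_{n\ge0}\Big(\frac{\eta}{\eta_i}\Big)^n
\qquad\text{or}\qquad
\frac1{|1-\eta/\eta_i|}=\sum_{n\ge1}\Big(\frac{\eta_i}{\eta}\Big)^n .
$$

Multiplying these nonnegative series and using item 2 of Assumption 1, we get $L(\eta)=\sum_{n\in\mathbb Z}L_n\eta^n$ on $J$, with all $L_n\ge0$. Every integer power of $\eta$ is convex on $(0,\infty)$, so $L$ is convex.

Consequently, $\kappa\lambda L-U$ is convex on $J$. By (8), it vanishes at $\eta_c$ together with its derivative, so it is nonnegative. Hence $h\le\kappa\lambda$ on $J$.

To the left of $J$ we have $0<\vartheta\le\pi$, so $h\le0$. Suppose that $\eta$ lies to the right of $J$. Since $\vartheta(\omega_c)<3\pi/2$, there is $\eta'\in J$ at which $\vartheta=3\pi/2$. The amplitude $|G|\sqrt{\kappa^2+1/\eta}$ in (7) is decreasing, so $h(\eta)\le h(\eta')\le\kappa\lambda$. This proves (4).

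**Case 2: $\theta$ never equals $\pi$.** Then $0<\theta<\pi$ everywhere, and we take $\lambda=1/2$. Where $|G|\le1/2$, inequality (4) holds for every $\kappa>0$. On the remaining bounded frequency range, it suffices to have

$$\frac{\sin\theta}{\omega}+\kappa\cos\theta\ge0 .$$

Away from $\omega=0$, this holds for small $\kappa$ by compactness. Near $\omega=0$, we have $\cos\theta>0$ if $\nu=0$, and $\sin\theta/\omega\to\infty$ if $\nu=1$.

If $\nu=2$, take $P$ and $Z$ with $\kappa=0$. Then $\sin\theta/\omega=Z(\eta)/|P(i\omega)|$ and $|P(i\omega)|\sim c\eta$. By item 3 of Lemma 5, this positive ratio is bounded away from zero near $\omega=0$. So a small $\kappa$ works for every $\nu$. ∎

### 3.2 Proof of III ⇒ IV

We combine a bounded-energy bounded-state estimate with zero-input convergence, as is standard for iISS [17, 3]. Throughout, III holds, $\sigma\in\mathcal S$, $y=Cx$ and $w=\sigma(y)$.

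The eigenvalue $0$ of $A_0$ has algebraic multiplicity $\nu$ and is a pole of $G$ of order $\nu$. All other eigenvalues are stable. Hence $(C,A)$ is detectable.

**Lemma 6.** *There is $\alpha\in\mathcal K_\infty$ such that*

$$
\|x_t\|\le\alpha(\|\varphi\|+\|u\|_1)\qquad\text{for all }t\ge0,\ u\in L^1 . \tag{9}
$$

*If $u=0$, then $\dot w\in L^2$. For $\sigma=\operatorname{sat}$, one can take $\alpha(s)=c(s+s^2)$, and $\alpha(s)=cs$ if $\nu\le1$.*

*Proof.* First let $u\in L^1\cap L^2$, and put $\mu=\|\varphi\|+\|u\|_1+\|u\|_2$. The number $g_2=\lim_{s\to0}s^2G(s)$ is positive if $\nu=2$ and zero otherwise. The function

$$K(s)=\frac{s(\lambda+G(s))}{1+\kappa s}-\frac{g_2}{s}$$

is holomorphic and bounded on the closed right half-plane. By (4),

$$\operatorname{Re}K(i\omega)=\frac{\omega^2\,(\kappa\lambda-h(\omega^2))}{1+\kappa^2\omega^2}\ge0 .$$

By Parseval's identity and causality, the operator $\mathsf K$ with transfer function $K$ satisfies $\int_0^tf^\top\mathsf Kf\ge0$ for all $f\in L^2_{\rm loc}$ and $t\ge0$.

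Take $f=w+\kappa\dot w$ on $[0,\infty)$. Let $\tilde w(t)=w(t)-e^{-t/\kappa}w(0)$ for $t\ge0$, and $\tilde w(t)=0$ for $t<0$. Then $\tilde w$ is the zero-state response of $1/(1+\kappa s)$ to $f$, and

$$\dot x=Ax-B\tilde w(t-r)+\tilde u,\qquad \tilde u=u-B(w-\tilde w)(t-r),$$

with $\|\tilde u\|_1+\|\tilde u\|_2\le c\mu$.

The matrix $CAe^{At}$ converges exponentially to a limit $Q$, which is zero unless $\nu=2$. Differentiating the variation-of-constants formula for $y$ therefore gives

$$
\dot y-\lambda\dot w=q+e-\mathsf Kf,\qquad
q(t)=Q\Big(x(0)+\int_0^t\tilde u\Big)-g_2\int_0^tf, \tag{10}
$$

where

$$e(t)=(CAe^{At}-Q)x(0)+\int_0^t(CAe^{A(t-\tau)}-Q)\tilde u(\tau)\,d\tau+C\tilde u(t)+\frac\lambda\kappa e^{-t/\kappa}w(0).$$

Young's convolution inequality gives $\|e\|_1+\|e\|_2\le c\mu$.

We take the inner product of (10) with $f$ and integrate. By (2), $\dot w^\top\dot y\ge|\dot w|^2$ almost everywhere, so

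$$
f^\top(\dot y-\lambda\dot w)\ge\frac d{dt}\Big(\Phi(y)-\frac\lambda2|w|^2\Big)+\kappa(1-\lambda)|\dot w|^2 .
$$

Again by (2), $\Phi(y)-\frac\lambda2|w|^2\ge(1-\lambda)\Phi(y)$. If $\nu\le1$, then $q=0$. If $\nu=2$, then $g_2f=Q\tilde u-\dot q$, so

$$
\int_0^tf^\top q=\frac{|q(0)|^2-|q(t)|^2}{2g_2}+\frac1{g_2}\int_0^tq^\top Q\tilde u .
$$

Finally,

$$\Big|\int_0^tf^\top e\Big|\le\|e\|_1\sup_{[0,t]}|w|+\kappa\|e\|_2\Big(\int_0^t|\dot w|^2\Big)^{1/2}.$$

Put $S(t)=\Phi(y(t))+|q(t)|^2+\int_0^t|\dot w|^2$. These estimates give $S(t)\le c\mu^2+c\mu\sup_{[0,t]}S^{1/2}$, and hence

$$
S(t)\le c\mu^2\qquad\text{for all }t\ge0. \tag{11}
$$

In particular, $\dot w\in L^2$.

Choose $F$ such that $A-FC$ is Hurwitz. From $\dot x=(A-FC)x+Fy-Bw(t-r)+u$ we get $\|x_t\|\le c(\mu+\sup_{\tau\ge0}|y(\tau)|)$. Since $\Phi$ is positive definite and radially unbounded, (11) yields $\|x_t\|\le\alpha(\mu)$ for some $\alpha\in\mathcal K_\infty$. For saturation, $\Phi(y)\ge c\min\{|y|,|y|^2\}$, so we can take $\alpha(s)=c(s+s^2)$.

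To remove $\|u\|_2$, let $\dot v=-v+u$ with $v=0$ on $[-r,0]$. The $L^1$, $L^2$ and $L^\infty$ norms of $v$ are at most $\|u\|_1$. Since $\sigma$ is Lipschitz, $x-v$ solves (1) with an input bounded by $c(|v(t)|+|v(t-r)|)$. Applying the preceding bound to $x-v$ proves (9), after enlarging $\alpha$. For saturation, $\alpha$ keeps the same form.

Lastly, let $\sigma=\operatorname{sat}$ and $\nu\le1$, and now write $\mu=\|\varphi\|+\|u\|_1$. Since $w$ is bounded, the component of $x$ in the stable subspace of $A$ is at most $c(1+\mu)$. If $\nu=1$, each channel has one more coordinate $\zeta$, the contribution of $\ker A_0$ to the output. In that channel,

$$\dot\zeta=-g_1w(t-r)+(\text{a linear form in }u),\qquad g_1=\lim_{s\to0}sG(s)>0 .$$

It follows that $|y(t-r)-\zeta(t)|\le c(1+\mu)$ for $t\ge r$. So $w(t-r)$ has the sign of $\zeta(t)$ whenever $|\zeta(t)|$ exceeds this bound, and $|\zeta|$ can then grow only through $u$. Hence $\|x_t\|\le c(1+\mu)$. Using this bound for $\mu\ge1$ and the bound $c(\mu+\mu^2)$ for $\mu\le1$ gives $\alpha(s)=cs$. ∎

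**Lemma 7.** *For $u=0$, the solutions of (1) tend to zero uniformly over bounded sets of initial states.*

*Proof.* By Lemma 6, $x$ and $\dot x$ are bounded and $\dot w\in L^2$. Let $t_j\to\infty$. A subsequence of the translates $x(t_j+\cdot)$ converges locally uniformly to a bounded solution $\bar x$ on $\mathbb R$, along which $w$ equals a constant $w_*$.

The derivative of $\bar x$ solves $\dot z=Az$ and is bounded on $\mathbb R$. It is therefore constant, because $A$ has no nonzero imaginary eigenvalue. Since $\bar x$ is bounded, $\bar x$ is a constant $x_*$ with $Ax_*=Bw_*$. Thus

$$C(sI-A)^{-1}Bw_*=sC(sI-A)^{-1}x_*-Cx_* .$$

If $\nu\ge1$, the right side has a pole of order at most $\nu-1$ at $0$, which forces $w_*=0$. If $\nu=0$, then $Cx_*=-G(0)w_*$ with $G(0)>0$, and $w_*^\top Cx_*\ge0$ again forces $w_*=0$. So $Cx_*=0$ and $Ax_*=0$, and detectability gives $x_*=0$. Hence $x(t)\to0$.

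The states $x_r$ reached from a bounded set form a relatively compact set, by the Arzelà–Ascoli theorem. Continuous dependence, a finite covering of its closure, and the stability bound (9) make the convergence uniform. ∎

We now derive (3). Fix $R,\varepsilon>0$, and let $\|\varphi\|\le R$ and $\|u\|_1\le R$. By (9), the solution stays in the ball of radius $\alpha(2R)$. By Lemma 7, there is $T$ such that zero-input solutions starting in this ball satisfy $\|x_T\|\le\varepsilon$.

Among the first $n$ consecutive intervals of length $T$, there is one on which $\int|u|\le R/n$. At its end, Gronwall's inequality gives $\|x_t\|\le\varepsilon+Re^{cT}/n$, which is at most $2\varepsilon$ for a suitable $n=n(R,\varepsilon)$. Restarting (9) there gives

$$\|x_t\|\le\max\{\alpha(4\varepsilon),\,\alpha(2\|u\|_1)\}\qquad\text{for }t\ge nT .$$

If $\|u\|_1>R$, the same inequality follows directly from (9).

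With $\sup\emptyset=0$, define

$$\beta_0(R,t)=\sup\big\{\|x_\tau\|:\ \tau\ge t,\ \|\varphi\|\le R,\ u\in L^1,\ \|x_\tau\|>\alpha(2\|u\|_1)\big\}.$$

This function is monotone in each argument, is at most $\alpha(2R)$, and tends to zero as $t\to\infty$. It therefore has a $\mathcal{KL}$ majorant. By causality, (3) holds with $\rho(s)=s$ and $\gamma(s)=\alpha(2s)$. This completes the proof of Theorem 3. ∎

### 3.3 Proof of Theorem 4

**Linear stability.** The gain of (6) is strictly decreasing, and $|G(i/6)|=135k/\sqrt{13}<1$. Its lag is $\theta=\pi+2\omega+\arctan4\omega-2\arctan3\omega>0$, and

$$\theta'(\omega)=\frac{288\omega^4-10\omega^2}{(1+9\omega^2)(1+16\omega^2)}<0\qquad\text{for }0<\omega\le1/6 .$$

So $0<\theta<\pi$ at every frequency where $\chi|G|\ge1$. The Nyquist criterion gives exponential stability.

**Divergence under saturation.** The impulse response of $G$ is $kt+\varrho(t)$, where

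$$
\varrho(t)=\begin{cases}-kt,&0\le t<2,\\[2pt] \frac k4e^{-(t-2)/4},&t\ge2,\end{cases}
\qquad\int_0^\infty\varrho=-k .
$$

Let $v_0$ be large. By minimality, $\dot x=Ax+B$ has a solution with output $-1+v_0t+kt^2/2$. Take its restriction to $[-2,0]$ as the initial state, so that $w=-1$ on $[-2,0]$. For $t\ge0$,

$$y(t)=-1+v_0t+\frac{kt^2}2-\int_0^t\big(k(t-\tau)+\varrho(t-\tau)\big)(w(\tau)+1)\,d\tau .$$

With $*$ denoting convolution on $[0,t]$, differentiation gives

$$\dot y=v-\varrho*\dot w,\qquad v(t)=v_0-k\int_0^tw .$$

The total variation of $\varrho$ is $9k/2$, so integration by parts gives $|\varrho*\dot w|\le9k<1$. The energy $H=v^2/(2k)+\Phi(y)$ satisfies

$$
\dot H=-w\,(\varrho*\dot w). \tag{12}
$$

Let $t_0=0,t_1,\dots$ be the successive times at which $y$ enters $[-1,1]$. We prove by induction that they exist and that

$$y(t_j)=-(-1)^j,\qquad(-1)^jv(t_j)\ge v_0 .$$

Assume this up to index $j$. We treat even $j$; for odd $j$ the signs are reversed.

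For large $v_0$, we have $\dot y\ge v_0-2$ until $y$ reaches $1$, which takes time at most $3/v_0$. During this crossing, $w$ increases from $-1$ to $1$. Afterwards $w=1$ and $\dot v=-k$. So $y$ stays above $1$ for a time at least $(v_0-2)/k$, and returns to $1$ at a finite time $t_{j+1}$. There $\dot y\le0$, and hence $v(t_{j+1})<1$.

Integrate (12) over $[t_j,t_{j+1}]$. The function $\dot w$ is supported on the crossings, and $\int|\dot w|=2$ on each. The earlier crossings contribute at most

$$2\sum_{n\ge1}\int_{n(v_0-2)/k}^\infty|\varrho|=o(1)$$

in absolute value. Here and below, $o(1)$ tends to zero as $v_0\to\infty$, uniformly in $j$. For $\tau$ in the current crossing,

$$\int_\tau^{t_{j+1}}w(t)\varrho(t-\tau)\,dt=-k+o(1).$$

Therefore $H(t_{j+1})-H(t_j)=2k+o(1)$, which is at least $k$ for a fixed large $v_0$. Since $\Phi(1)=\Phi(-1)$,

$$v(t_{j+1})^2\ge v(t_j)^2+2k^2 .$$

Together with $v(t_{j+1})<1$, this gives $v(t_{j+1})\le-v_0$ and closes the induction.

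It follows that $|v(t_j)|\to\infty$. Thus $\dot y=CAx-CBw(t-2)$ is unbounded, and so is $x$. ∎

## 4 Example

Each axis of the quadcopter in [1] obeys

$$
\dot x_1=x_2,\qquad m\dot x_2=-d_cx_2-\operatorname{sat}\big(k_px_1(t-r)+k_dx_2(t-r)\big)+u. \tag{13}
$$

Assume $m,k_p>0$ and $d_c,k_d\ge0$. Define $\omega_g>0$ and $r_*$ by

$$
\omega_g^2=\frac{k_d^2-d_c^2+\sqrt{(k_d^2-d_c^2)^2+4m^2k_p^2}}{2m^2},\qquad
r_*=\frac1{\omega_g}\Big(\arctan\frac{k_d\omega_g}{k_p}+\arctan\frac{d_c}{m\omega_g}\Big).
$$

**Corollary 8.**

1. *With fixed gains, (13) is iISS if and only if $r<r_*$. In that case the gain is linear if $d_c>0$.*
2. *Let $d_c>0$. Suppose that $(k_p,k_d)$ is selected arbitrarily from a finite set of modes every $\delta$ time units, with arbitrary initial timer and no state reset. If $r<r_*$ for every mode, then for all sufficiently large $\delta$ the system is iISS with linear gain, uniformly over the switching signals. If $r\ge r_*$ for some mode, it is not iISS for any $\delta$.*

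*Proof.* The loop $G(s)=e^{-rs}(k_p+k_ds)/(s(ms+d_c))$ satisfies Assumption 1. It has $|G(i\omega_g)|=1$ and $\theta(\omega_g)=\pi+\omega_g(r-r_*)$. If $r<r_*$, statement II of Theorem 3 holds. Conversely, iISS of (13) gives VI, hence I, and then (5) gives $r<r_*$. This proves item 1. It also proves the negative part of item 2, since one mode can be kept forever.

For the positive part, let $\mu=\|\varphi\|+\|u\|_1$ and $\zeta=mx_2+d_cx_1$. Under any switching,

$$|x_2(t)|\le e^{-d_ct/m}|x_2(0)|+c(1+\|u\|_1),\qquad\dot\zeta=-\operatorname{sat}(\cdot)+u .$$

For $t\ge r$, the argument of the saturation differs from $(k_p/d_c)\zeta(t)$ by at most $c\max_{[t-r,t]}|x_2|$. So the control opposes $\zeta$ at full amplitude whenever $|\zeta|\ge c(1+\max_{[t-r,t]}|x_2|)$. Hence $\|x_t\|\le c(1+\mu)$. Moreover, zero-input solutions enter and remain in a fixed ball, within a time that is uniform over bounded sets of initial states. Both facts are independent of the switching.

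On this ball each mode is exponentially stable, because it is globally Lipschitz, 0-GAS, and linear near the origin. For large $\delta$, every full switching interval therefore halves the norm of a zero-input solution that starts in the ball. This gives the conclusion of Lemma 7, uniformly over the switching signals.

At consecutive switching times with $x_{t_j}$ in the ball, Gronwall's inequality gives

$$\|x_{t_{j+1}}\|\le\tfrac12\|x_{t_j}\|+c\int_{t_j}^{t_{j+1}}|u| .$$

Thus $\|x_t\|\le c\mu$ for small $\mu$. Together with the bound $c(1+\mu)$, this gives (9) with linear $\alpha$. The class of switching signals is shift-invariant, so the last argument of Section 3.2 applies and yields (3). ∎

For the parameters of [1], $m=1.2$ and $d_c=0.2$, the formula gives the following rounded values.

| Mode | $k_p$ | $k_d$ | $\omega_g$ (rad/s) | Delay margin $r_*$ (s) |
|---|---|---|---|---|
| 1 | 4.8 | 1.5 | 2.20 | 0.308 |
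| 2 | 3.6 | 1.3 | 1.90 | 0.362 |

Each mode is therefore iISS, at every saturation level, for delays up to about six times the value $r=0.05$ s simulated in [1]. Corollary 8 does not certify the particular switching period $\delta=0.2$ s used there.

The loop (6) is the same vehicle model with $m=4$, $d_c=1$, $r=2$ and the PID controller $k(6+1/s+9s)$. So the equivalence of linear stability and iISS, which holds for all the PD controllers above, can fail once integral action is added.

## 5 Conclusion

For delay loops with decreasing gain, non-resonant poles, at most two integrators and separated real left half-plane zeros, saturation does not shrink the set of stabilizing gains and delays. Linear stability implies iISS, and a first-order multiplier always certifies it. Two unseparated zeros can destroy this property. Loops with non-monotone gain, time-varying delays, fast switching or state resets are not covered and remain topics for further work.
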